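\documentclass[10pt]{article}
\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\sas}{SAS$^+$}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Need}{\mathrm{Need}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\dep}{\mathrm{depth}}

\title{How Sequential Is Post-Unique Planning?\\
Bounds on Circuit Depth and Quantifier Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\"ackstr\"om, Chen, Jonsson, Ordyniak and Szeider expressed the existence of a
\sas\ plan of length at most $k$ by a first-order sentence with $k+2$
quantifiers, and proved the problem fixed-parameter tractable for post-unique
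actions. We determine how far the sentence can be improved and how far the
tractable case can be parallelized. For post-unique instances, given as ordered
structures, the optimal quantifier rank is $\Theta(k/\log k)$. For every
sufficiently large fixed $c$, the least depth, independent of the instance size
$N$, at which unbounded fan-in AND/OR circuits of size $f(k)N^c$ solve these
instances is $\Theta(k)$. The lower bounds use no complexity assumption. They
hold for binary, single-valued instances in which only the initial state varies.
Using known circuit lower bounds for the other cases, we determine the growth in
$k$ of both measures for all sixteen combinations of the restrictions P, U, B
and S.
\end{abstract}

\section{Introduction}

B\"ackstr\"om and Nebel (1995) classified \sas\ planning under the four
restrictions P, U, B and S. B\"ackstr\"om, Chen, Jonsson, Ordyniak and Szeider
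(2012) redid the classification with the plan length $k$ as a parameter. Their
upper bounds rest on two methods. The first is model checking: a sentence with
$k+2$ quantifiers guesses a whole plan and verifies it. On instances of size $N$
this takes a constant number of parallel steps, but about $N^{k+2}$ work. The
second method applies to post-unique instances (restriction P), where no two
actions set the same variable to the same value. There a partial-order planner
needs only $f(k)N^{O(1)}$ work, but it finds the actions one after another.
B\"ackstr\"om et al.\ (2015) later completed the classification and added kernel
bounds.

This raises two questions. Does restriction P allow a sentence with far fewer
nested quantifiers? Does it allow an algorithm that combines the small work of
the second method with the few steps of the first? For some fixed-parameter
tractable problems both answers are yes. \textsc{Vertex Cover} has circuits of
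size $f(k)N^{O(1)}$ whose depth does not depend on $k$ (Bannach, Stockhusen and
Tantau 2015), and with built-in arithmetic and constants it has quantifier rank
at most 16 for every $k$ (Chen, Flum and Huang 2017). Post-unique planning looks
like a good candidate too. There is never a choice of which action achieves a
subgoal, and a chain of $k$ forced subgoals can be followed in $O(\log k)$
parallel steps by repeated doubling.

We show that little can be gained. On ordered structures, the optimal quantifier
rank under restriction P is
\[ \Theta(k/\log k). \]
For unbounded fan-in circuits of size $f(k)N^c$, with $c$ above an absolute
constant, the optimal depth that is independent of $N$ lies between
\[ \Omega\bigl(k/(c\log c)\bigr)-1 \qquad\text{and}\qquad O(1+k/c). \]
It is thus linear in $k$ for every fixed such $c$, whatever the function $f$.
The lower bounds are unconditional. They survive the additional restrictions B
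and S and arbitrary preprocessing of the actions and the goal. In contrast,
adding restriction U brings both measures down to $\Theta(\log k)$.

Nebel (2000) used bounded-depth circuits for short plans to compare planning
formalisms, but the work closest to ours is in circuit complexity. Rossman
(2008) and Li, Razborov and Rossman (2017) proved size bounds $n^{\Omega(k)}$
for bounded-depth circuits that detect subgraphs. Such bounds cannot hold under
restriction P. Rossman (2018; 2024) developed the pathset method and proved that
bounded-depth formulas need size $n^{\Omega(\log k)}$ to follow a path of length
$k$. Kush and Rossman (2020) obtained the same bound for complete binary trees
with $k$ nodes. For our two measures these results give $\Omega(\log k)$, and we
know of no earlier result that gives more under restriction P. Our hard
instances encode the generation problem for Horn rules, whose \emph{monotone}
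complexity was tied to pebble games by Raz and McKenzie (1999) and by Chan and
Potechin (2014). The circuits here may use negation. We take join trees, and the
way they are extracted from a circuit, from Rossman's method. The main new step
is Lemma~\ref{lem:tree}, a theorem about join trees over graphs in the style of
Erd\H{o}s, Graham and Szemer\'edi (1975). The matching upper bound on the rank
uses the pebble game of Dymond and Tompa (1985).

Section~2 recalls what we need about circuits and logic, and Section~3 defines
the planning problem and the two measures. Lower bounds are proved in Section~4
and upper bounds in Section~5. Section~6 combines them into a classification,
and Section~7 discusses its scope.

\section{Parallel and Descriptive Complexity}

We write $[n]=\{1,\dots,n\}$, and $(a,b]$ is the set of integers $u$ with
$a<u\le b$. Logarithms are binary. A factor hidden in a bound such as $O(n^3)$
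or $O(N^c)$ may depend on all parameters other than $n$ and $N$. Constants
hidden in bounds on rank and depth, and in exponents of the form
$\Omega(\cdot)$, are absolute unless we say otherwise.

A \emph{circuit} consists of AND and OR gates of unbounded fan-in, and its
inputs are literals and constants. Internal negations can be removed by doubling
the circuit. The \emph{size} counts inputs, gates and wires. A \emph{formula} is
a circuit that is a tree. A circuit of size $\sigma$ and depth $d$ has at most
$\sigma^d$ paths from an input to the output, and it unfolds into a formula with
one leaf for each such path. A family of circuits has \emph{bounded depth} if
its depth is bounded independently of the input length. The bound may depend on
$k$.

We consider first-order sentences over structures with universe $[N]$. A
\emph{numerical predicate} is a relation on $[N]$ that depends only on $N$, such
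as the order $<$. The \emph{quantifier rank} of a sentence is the nesting depth
of its quantifiers. Replacing quantifiers by gates turns a sentence of rank $r$,
with any numerical predicates, into bounded-depth formulas of size $O(N^r)$.

A \emph{$p$-random restriction} independently leaves each variable free with
probability $p$, and otherwise sets it to $0$ or $1$ with equal probability. We
use a standard consequence of the switching lemma (H{\aa}stad 1986).

\begin{proposition}\label{prop:switch}
For all positive constants $a,d,\delta$ there is a constant $b$ such that the
following holds for large $n$. A function with a circuit of depth $d$ and size
at most $n^a$ depends on at most $b$ variables after an $n^{-\delta}$-random
restriction, except with probability at most $n^{-a}$.
\end{proposition}

Indeed, apply $d$ successive $n^{-\delta/d}$-random restrictions. By the
switching lemma, each gives one more layer of gates decision trees of depth $t$,
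with failure probability $O(tn^{-\delta/d})^t$ per gate. Now take a large
constant $t$ and $b=2^t$.

\section{Planning Framework}

We keep the notation of B\"ackstr\"om et al.\ (2012). A \emph{\sas\ instance}
$\PP=\langle V,D,A,I,G\rangle$ has finite sets of variables $V$, values $D$ and
actions $A$. The initial state $I$ assigns a value to every variable. The goal
$G$, and the precondition $\pre(a)$ and effect $\eff(a)$ of an action $a$, are
partial assignments. An action can be applied in a state that agrees with its
precondition, and it overwrites the variables on which its effect is defined. A
\emph{plan} is a sequence of actions that can be applied in turn from $I$ and
ends in a state that agrees with $G$.

\begin{quote}
\textsc{Bounded \sas\ Planning}\\
\emph{Instance:} A \sas\ instance $\PP$ and a positive integer $k$.\\
\emph{Parameter:} $k$.\\
\emph{Question:} Is there a plan for $\PP$ with at most $k$ actions?
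\end{quote}

\noindent The restrictions are due to B\"ackstr\"om and Klein (1991).
\begin{description}
\item[P] (post-unique): No two actions set the same variable to the same value.
\item[U] (unary): Every effect is defined on exactly one variable.
\item[B] (binary): There are exactly two values.
\item[S] (single-valued): All actions that have a precondition but no effect on
a variable require the same value of it.
\end{description}

The structure $\mathcal{A}(\PP)$ of B\"ackstr\"om et al.\ has as elements the
variables, the actions, the values and a symbol for ``undefined''. Unary
relations give the sorts. Two binary relations list the pairs $(v,x)$ in $I$ and
in $G$. Further relations list the triples $(a,v,x)$ with $\pre(a)[v]=x$, those
with $\eff(a)[v]=x$, and their projections to $(a,v)$. An \emph{encoding} of
$\PP$ is an isomorphic copy of $\mathcal{A}(\PP)$ with universe $[N]$, and we
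call $N$ its size. A circuit receives the characteristic vectors of the
relations.

Let $R\subseteq\{\mathrm{P,U,B,S}\}$. A sentence or a circuit family
\emph{decides $(R,k)$} if, among the encodings of instances that satisfy $R$, it
accepts exactly those with a plan of length at most $k$. Our two measures are as
follows.
\begin{itemize}
\item $\rank_R(k)$ is the least quantifier rank of a sentence, with arbitrary
numerical predicates, that decides $(R,k)$.
\item $\dep_R(k,c)$, for a positive integer $c$, is the least $d$ such that
circuits of depth $d$ and size $O(N^c)$ decide $(R,k)$. It is $\infty$ if there
is no such $d$.
\end{itemize}
The factor hidden in $O(N^c)$ plays the role of $f(k)$. Both measures can only
decrease when $R$ grows.

We can \emph{pad} an instance with a new variable that is initially $0$, has
goal value $1$ and is set to $1$ by a new action without preconditions. This
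preserves all four restrictions and makes a shortest plan one step longer. It
therefore suffices to construct hard instances for some length bound $k'\le k$.

\section{Hardness Results}

Most of this section concerns the restrictions P, B and S together. We hide a
sequence of $h$ values from $[n]$ in the initial state, such that each value is
found by looking up two earlier ones. A gate that is sensitive to a lookup, but
not to the lookups that supply its arguments, has in effect guessed those
arguments. Each guess is right for only about a $1/n$ fraction of the sequences.
We show that either a single gate makes many guesses, which requires many gates,
or very many guesses accumulate along one path of the circuit, which requires
many paths.

\subsection{The Reduction}\label{sec:red}

Consider a graph with \emph{nodes} $0,1,\dots,h$ in which each $v\in[h]$ has two
\emph{predecessors}, $v-1$ and $\rho(v)<v$. These may coincide. The map $\rho$
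is chosen in Section~\ref{sec:join}.

An \emph{atom} is a pair $(v,a)$ of a node $v$ and some $a\in[n]$. A \emph{body}
is a triple $(v,a,b)\in[h]\times[n]^2$. Its \emph{first premise} is the atom
$(v-1,a)$ and its \emph{second premise} is $(\rho(v),b)$. A \emph{rule} is a
tuple $(v,a,b,z)\in[h]\times[n]^3$, with body $(v,a,b)$ and \emph{head} $(v,z)$.
For a set $X$ of rules, let $\cl(X)$ be the least set of atoms that contains
$(0,1)$, and contains the head of a rule of $X$ whenever it contains both
premises of its body. A body is \emph{live} if both its premises are in
$\cl(X)$.

The instance $\PP(X)$ has the binary variables $s$, $s'$ and $\mathit{start}$, a
variable $o_\alpha$ for each atom $\alpha$, a variable $y_\beta$ for each body
$\beta$, and a variable $w_e$ for each rule $e$, whether in $X$ or not. There
are four kinds of actions:
\begin{enumerate}
\item The action $\mathit{switch}$ has no precondition and sets $s=1$ and
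$s'=1$.
\item For each atom $\alpha$, the action $\mathit{open}_\alpha$ requires $s=0$.
It sets $o_\alpha=1$, sets $y_\beta=1$ for all bodies $\beta$ with first premise
$\alpha$, and sets $w_e=1$ for all rules $e$ with head $\alpha$. If
$\alpha=(0,1)$, it also sets $\mathit{start}=1$.
\item For each body $\beta$, the action $\mathit{fire}_\beta$ requires $w_e=1$
for all rules $e$ with body $\beta$. It sets $y_\beta=0$.
\item For each atom $\alpha$, the action $\mathit{close}_\alpha$ requires
$s'=1$, and $y_\beta=0$ for all bodies $\beta$ with second premise $\alpha$. It
sets $o_\alpha=0$.
\end{enumerate}
The goal is $\mathit{start}=1$ and $o_\alpha=0$ for all $\alpha$. Initially
$w_e=1$ for the rules $e\notin X$, and every other variable is $0$.

Each value of each variable is set by at most one action, and each variable
occurs in preconditions with at most one value. Hence $\PP(X)$ satisfies P, B
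and S. Its size is $O(n^3)$, and only its initial state depends on $X$.

\begin{lemma}\label{lem:length}
A shortest plan for $\PP(X)$ has length $1+2|\cl(X)|$ plus the number of live
bodies.
\end{lemma}

\begin{proof}
We get a plan of this length by opening the atoms of $\cl(X)$, switching, firing
the live bodies and closing the atoms of $\cl(X)$.

Conversely, any plan opens $(0,1)$ and closes every atom that it opens. So it
contains $\mathit{switch}$. All openings precede the first $\mathit{switch}$ and
all closings follow it. Suppose both premises of $\beta$ are opened. Opening the
first sets $y_\beta=1$, and closing the second later requires $y_\beta=0$. Thus
$\mathit{fire}_\beta$ occurs, which forces the head of every rule of $X$ with
body $\beta$ to be opened. It follows that all atoms of $\cl(X)$ are opened and
closed, and that all live bodies are fired.
\end{proof}

\subsection{Join Trees}\label{sec:join}

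Fix an integer $K\ge2$ and a power of two $m$. We take $h=K\Delta$, where
$\Delta$ depends only on $m$. For $u\in[K]$, \emph{block $u$} is the set of
nodes $((u-1)\Delta,u\Delta]$. The \emph{boundary} $\partial F$ of a set
$F\subseteq[h]$ consists of the nodes in $[h]\setminus F$ that are a predecessor
of a node in $F$. We also put
\[ \widehat F=\{u\in[K]\mid u\Delta\in F\}\cup\{u\in\mathbb{Z}\mid u\le0\}, \]
and note that $F\mapsto\widehat F$ commutes with unions.

The next lemma uses graphs that expand at every scale up to $m$, following
Erd\H{o}s, Graham and Szemer\'edi (1975). Replacing vertices by paths to lower
the in-degree follows Alwen, Blocki and Pietrzak (2017).

\begin{lemma}\label{lem:graph}
We can choose $\Delta=O(\log 2m)$ and $\rho$ so that the following holds for all
$F\subseteq[h]$ and all powers of two $\ell\le m$. Let $B_1,B_2\subseteq[K]$
each have at least $\ell/16$ elements, with $\max B_1<\min B_2$ and
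$\max B_2-\min B_1<4\ell$. If $B_1\cap\widehat F=\varnothing$ and
$B_2\subseteq\widehat F$, then the blocks in $B_1\cup B_2$ contain more than
$\ell/32$ nodes of $\partial F$.
\end{lemma}

\begin{proof}
Let each element of $[8\ell]$ draw $d_0$ independent uniform elements of
$[8\ell]$ and receive an arc from those that are smaller than itself. Take two
sets of size at least $\ell/32$, one entirely below the other. The probability
that no arc joins them is at most $(1-1/256)^{d_0\ell/32}$. There are at most
$4^{8\ell}$ pairs of sets. So for a large absolute constant $d_0$, some outcome
joins every such pair.

For every power of two $\ell\le m$, place a copy of this graph on each interval
$(4\ell i,4\ell i+8\ell]$ with $i\ge0$. Let $\Gamma$ be the union of all copies,
restricted to $[K]$. Its in-degree is at most $\Delta=2d_0\log 2m$. If $v$ is
the $i$th node of block $u$ and $u'$ is the $i$th in-neighbour of $u$ in
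$\Gamma$, put $\rho(v)=u'\Delta$. If there is no such in-neighbour, put
$\rho(v)=0$.

The sets $B_1$ and $B_2$ lie in one copy for $\ell$. A maximal matching from
$B_1$ to $B_2$ in $\Gamma$ has more than $\ell/32$ arcs, since otherwise at
least $\ell/32$ elements on each side would be unmatched. A matched arc $u'\to
u$ gives a path that starts at $u'\Delta\notin F$, enters block $u$ and ends at
$u\Delta\in F$. The last node of this path outside $F$ is in $\partial F$. The
paths of different matched arcs are disjoint.
\end{proof}

A \emph{join tree} is a finite binary tree whose vertices are labelled with
subsets of $[h]$. The root is labelled $[h]$, each inner vertex is labelled with
the union of the labels of its two children, and each leaf label has at most one
element. A \emph{branch} is a path from the root to a leaf. A vertex is
\emph{near} a branch if it or its parent lies on the branch.

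\begin{lemma}\label{lem:tree}
Suppose that $|\partial F|\le m/32$ for every label $F$ of a join tree. Then
there are a branch, a number $r\le K$, sets $Q_1\subseteq\dots\subseteq Q_r$ and
integers $0=p_0<p_1<\dots<p_r=h$ such that each $Q_i$ is the union of the labels
of at most two vertices near the branch, and
\[ \sum_{i=1}^r\bigl|\partial Q_i\cap(p_{i-1},p_i]\bigr|\ \ge\ \frac{K-1}{512}. \]
\end{lemma}

\begin{proof}
We use the same letter for a vertex and its label. The \emph{zones} of an
integer $t\le K$ are the intervals
\[ Z_i=\{u\in\mathbb{Z}\mid 2^i\le t+1-u<2^{i+1}\},\qquad i\ge0. \]
Thus $Z_0=\{t\}$, and the zones double in length towards the left. A set
$F\subseteq[h]$ \emph{meets} an interval if $\widehat F$ contains at least
$1/16$ of it, and \emph{fills} it if $\widehat F$ contains at least $15/16$ of
it. It \emph{breaks at $i$} if it meets $Z_i$ but does not fill $Z_{i+1}$. It is
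\emph{anchored at $t$} if it meets every zone of $t$. If an interval is not
filled, then all integers to its right are positive. We need two facts.

\smallskip
(a) \emph{If $F$ breaks at $i$ and $2^i\le m$, then the blocks in $Z_i\cup
Z_{i+1}$ contain more than $2^i/32$ nodes of $\partial F$.} This is
Lemma~\ref{lem:graph} with $\ell=2^i$, $B_1=Z_{i+1}\setminus\widehat F$ and
$B_2=Z_i\cap\widehat F$.

(b) \emph{No label breaks at an $i$ with $2^i>m$.} Suppose that $F$ does, and
cut $Z_i$ and $Z_{i+1}$ into pieces of length $m$. Then $F$ meets a piece of
$Z_i$ and fails to fill a piece of $Z_{i+1}$. Take the nearest unfilled piece
strictly to the left of the former. Its right neighbour is met by $F$.
Lemma~\ref{lem:graph} with $\ell=m$, applied to these two adjacent pieces, gives
$|\partial F|>m/32$, a contradiction.
\smallskip

\noindent\textbf{Claim.} \emph{Let the vertex $F$ be anchored at $t$, where
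$2\le t\le K$. Then there are an integer $t'<t$ and vertices $F'$ and $J$ in the
subtree of $F$ with the following properties. The vertex $F'$ is anchored at
$t'$. Either $J=F'$, or the parent of $J$ lies on the path from $F$ to $F'$. The
blocks in $(t',t]$ contain at least $(t-t')/512$ nodes of $\partial(F'\cup J)$.}
\smallskip

Since $F$ meets $Z_0$, some leaf in its subtree is labelled $\{t\Delta\}$. This
leaf breaks at $0$, as $t-1$ is positive. Let $j$ be the largest index at which
a vertex of the subtree breaks. By (b), $2^j\le m$. Among the vertices of the
subtree that break at $j$, let $J$ be one closest to $F$. The choice of $j$
gives:
\begin{equation}\label{eq:prop}
\text{a vertex of the subtree that meets $Z_i$, where $i>j$, fills
$Z_{i+1},Z_{i+2},\dots$}
\end{equation}

We first find a vertex $F'$ that fills every $Z_i$ with $i\ge j+3$ and for which
$F'\cup J$ breaks at $j$. If $J$ fills all these zones, take $F'=J$.

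Otherwise $J$ does not meet $Z_{j+1}$, by \eqref{eq:prop}, and so $J\ne F$.
Moreover $Z_{j+2}$ then consists of at least four positive integers, so no leaf
fills it. The parent of $J$ meets $Z_j$ and does not break at $j$, so it fills
$Z_{j+1}$. The sibling of $J$ therefore meets $Z_{j+1}$, and it fills $Z_{j+2}$
by \eqref{eq:prop}. Descend from the sibling to a vertex that fills $Z_{j+2}$
while neither of its children does. One of these children meets $Z_{j+2}$, and
we call it $F'$. By \eqref{eq:prop}, $F'$ fills every $Z_i$ with $i\ge j+3$ and
does not meet $Z_{j+1}$. Since neither $J$ nor $F'$ meets $Z_{j+1}$, their union
does not fill it. Hence $F'\cup J$ breaks at $j$.

Next we find $t'$. Put $\Lambda=2^{j+3}$ and let $t^*=t+1-\Lambda$, the largest
element of $Z_{j+3}$. For integers $\ell\ge0$ let
$\mu(\ell)=|(t^*-\ell,t^*]\setminus\widehat{F'}|$. The zones that intersect
$(t^*-\ell,t^*]$ are filled by $F'$ and have total length at most
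$\Lambda+2\ell$. So $\mu(\ell)\le3\ell/16$ for $\ell\ge\Lambda$. As $\mu(0)=0$,
the function $\mu(\ell)-\ell/4$ attains its maximum at some $\ell^*<\Lambda$.
Put $t'=t^*-\ell^*$. By maximality, $\widehat{F'}$ misses at most $\ell/4$
elements of $(t'-\ell,t']$, for every $\ell$. Taking $\ell=2^{i+1}$ shows that
it misses at most half of the $i$th zone of $t'$. Thus $F'$ is anchored at $t'$.
Finally, $Z_j\cup Z_{j+1}\subseteq(t',t]$ and $t-t'<16\cdot2^j$. The claim now
follows from (a), applied to $F'\cup J$.
\smallskip

The root is anchored at $K$. Apply the claim repeatedly, each time to the pair
$(F',t')$ from the previous application, until $t'\le1$. This gives
$K=t_0>t_1>\dots>t_r$ with $t_r\le1$ and $r\le K$. All the vertices $F'$ lie on
one branch, and all the vertices $J$ are near it. Each set $F'\cup J$ is
contained in the previous $F'$. List these sets in reverse order as
$Q_1,\dots,Q_r$, and put $p_0=0$ and $p_i=t_{r-i}\Delta$ for $i\in[r]$. The sum
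in the lemma is at least $(t_0-t_r)/512\ge(K-1)/512$.
\end{proof}

\subsection{From Circuits to Join Trees}

Keep $K$, $m$, $h$ and $\rho$ fixed and let $n$ grow. Suppose that bounded-depth
circuits of size $\sigma=n^{O(1)}$, with one input variable per rule, decide for
every $X$ whether $\PP(X)$ has a plan of length at most $3h+2$. Let $\lambda$ be
the number of paths from an input to the output.

Contract the gates of fan-in one and replace every other gate by a balanced
binary tree of gates of the same type. From now on, a \emph{gate} is a gate or
an input of this new circuit. There are $O(\sigma)$ gates, and each computes a
function that has bounded-depth circuits of polynomial size. The new circuit
unfolds into a binary tree with $\lambda$ leaves and height $O(\log n)$.

For $x\in[n]^h$ put $x_0=1$, and for $F\subseteq[h]$ define the set of rules
\[ e_F(x)=\{(v,x_{v-1},x_{\rho(v)},x_v)\mid v\in F\}. \]
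Knowing $e_F(x)$ is the same as knowing $x$ on $F\cup\partial F$. Relative to a
set $X$ of rules, we call $x$ \emph{clean} if no rule of $X$ has the same body
as a rule of $e_{[h]}(x)$. A gate $g$ \emph{reads $F$ at $x$} if the function
\[ F'\longmapsto g\bigl(X\cup e_{F'}(x)\bigr),\qquad F'\subseteq F, \]
depends on every element of $F$. Put $\delta=1/(8h)$. The following lemma adapts
the sensitivity bounds of Rossman (2008; 2018).

\begin{lemma}\label{lem:count}
For all large $n$ there is a set $X$ of rules with the following properties.
\begin{enumerate}
\item[(i)] At least half of all $x\in[n]^h$ are clean.
\item[(ii)] Let $g$ be a gate and $E,F\subseteq[h]$. As $x$ ranges over the
sequences that have a given value of $e_E(x)$ and at which $g$ reads $F$, the
set $e_{E\cup F}(x)$ takes $O(n^{(1+2\delta)|F\setminus E|})$ values. The hidden
factor does not depend on $g$ or on the given value.
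\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=n^{-\delta}$ and $q=n^{-1-\delta}$. Keep each rule independently with
probability $2q/(1-p)$ and set the others to $0$. Apply a $p$-random restriction
to the kept rules, and let $X$ be the set of rules that are set to $1$. Each
rule is in $X$ with probability $q$. Given $X$, the other rules are free
independently, each with probability at least $pq$.

Call the experiment \emph{successful} if, for every gate $g$ and every set $W$
of at most $h$ rules, the restriction of the function $Y\mapsto g(Y\cup W)$
depends on at most $b$ free rules. There are polynomially many such functions.
By Proposition~\ref{prop:switch}, there is a constant $b$ for which the
experiment fails with probability at most $n^{-h-1}$. Also, a fixed $x$ fails to
be clean with probability at most $hnq=o(1)$. By Markov's inequality we can thus
fix an $X$ that satisfies (i) and for which the conditional probability of
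failure is at most $n^{-h}$.

For (ii), let $\mathcal{T}$ be the family of the sets $e_{F\setminus E}(x)$ in
question, so $|\mathcal{T}|\le n^h$. Let $W_0$ be the given value of $e_E(x)$.
If $e\in T\in\mathcal{T}$, then there are $W\subseteq W_0$ and $T'\subseteq T$
with
\[ g(X\cup W\cup T')\ne g(X\cup W\cup T'\cup\{e\}). \]
In particular $T\cap X=\varnothing$. If all rules of $T$ are free, this also
shows that the restriction of $Y\mapsto g(Y\cup W)$ depends on $e$. So in a
successful experiment, the entirely free members of $\mathcal{T}$ all lie inside
one set of at most $2^hb$ rules, and there are $O(1)$ of them. Their expected
number, given $X$, is thus at most $O(1)+n^{-h}|\mathcal{T}|=O(1)$. It is also
at least $|\mathcal{T}|(pq)^{|F\setminus E|}$, which proves (ii).
\end{proof}

\begin{lemma}\label{lem:main}
For all large $n$, we have $\sigma\ge n^{m/32-1}$ or $\lambda\ge n^{K/512-1}$.
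\end{lemma}

\begin{proof}
Fix $X$ as in Lemma~\ref{lem:count} and let $x$ be clean. Then $\cl(X\cup
e_F(x))$ is contained in $\{(v,x_v)\mid0\le v\le h\}$, with equality exactly
when $F=[h]$. By Lemma~\ref{lem:length}, a shortest plan for $\PP(X\cup e_F(x))$
has length $3h+3$ if $F=[h]$, and is shorter otherwise. So the output gate reads
$[h]$ at $x$.

We label the unfolded circuit from the root down, so that the gate of each
vertex reads its label at $x$. The root gets $[h]$. Suppose a vertex has label
$F$ and its children have gates $g_1$ and $g_2$. Let $F_i$ be the set of
elements on which the function $F'\mapsto g_i(X\cup e_{F'}(x))$, $F'\subseteq
F$, depends. Then $g_i$ reads $F_i$ at $x$, and $F=F_1\cup F_2$. A literal or a
constant reads at most one node. Hence each clean $x$ yields a join tree. We
count the clean sequences in two groups, using $2\delta h=1/4$.

In the first group, some label $F$ has $|\partial F|>m/32$. Fix $F$ and a gate
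that reads it. By Lemma~\ref{lem:count} with $E=\varnothing$, there are
$O(n^{|F|+1/4})$ possibilities for $x$ on $F\cup\partial F$, and so
$O(n^{h-|\partial F|+1/4})$ possibilities for $x$. This group thus has
$O(\sigma n^{h-m/32+1/4})$ members.

In the second group, Lemma~\ref{lem:tree} applies. Record the branch, the
vertices near it that make up each $Q_i$, their labels and the numbers $p_i$.
There are at most $\lambda(\log n)^{O(1)}$ records. Fix one, and put
\[ E_0=\varnothing,\qquad E_i'=Q_i\cup[p_{i-1}],\qquad E_i=Q_i\cup[p_i]. \]
Since the $Q_i$ are nested, $E_i'=E_{i-1}\cup Q_i$ and $E_0\subseteq
E_1'\subseteq E_1\subseteq\dots\subseteq E_r=[h]$. We reveal $x$ along this
chain. Given $e_{E_{i-1}}(x)$, at most two applications of
Lemma~\ref{lem:count} leave $O(n^{(1+2\delta)|E_i'\setminus E_{i-1}|})$
possibilities for $e_{E_i'}(x)$. That set determines $x$ on $[p_{i-1}]\cup
Q_i\cup\partial Q_i$. To determine $e_{E_i}(x)$, it suffices to give $x_v$ for
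the remaining nodes $v\in[p_i]$. Their number is
\[ |E_i\setminus E_i'|-\bigl|\partial Q_i\cap(p_{i-1},p_i]\bigr|. \]
Multiplying over $i$ shows that $O(n^{h+1/4-(K-1)/512})$ sequences have this
record.

Adding up the two groups and dividing by $n^h$ gives
\[ \tfrac12\le O\bigl(\sigma\,n^{1/4-m/32}\bigr)
   +\lambda(\log n)^{O(1)}\,n^{1/4-(K-1)/512}. \]
If both inequalities of the lemma fail, the right-hand side is $o(1)$.
\end{proof}

\begin{theorem}\label{thm:pbs}
We have $\rank_{\mathrm{PBS}}(k)=\Omega(k/\log k)$. Moreover, there is an
absolute constant $\gamma>0$ such that, for all $k$ and all $c\ge2$,
\[ \dep_{\mathrm{PBS}}(k,c)\ \ge\ \frac{\gamma k}{c\log c}-1. \]
Each bound holds already on a family of encodings in which those of equal size
differ only in the initial state.
\end{theorem}

\begin{proof}
Once $m$ is chosen, let $K=\lfloor(k-2)/(3\Delta)\rfloor$. We may assume
$K\ge2$, since the inequalities derived below are trivial otherwise. Pad
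$\PP(X)$ with $k-(3h+2)$ variables, and number its elements independently of
$X$. The encoding has size $N=O(n^3)$, and each of its bits is a constant or a
literal in the characteristic vector of $X$. So Lemma~\ref{lem:main} applies to
all bounded-depth circuits of polynomial size that are correct on these
encodings.

For the rank, let $m$ be the power of two with $k\le m<2k$. Then $\Delta=O(\log
k)$. A sentence of rank $r$ gives formulas with $\sigma,\lambda=O(n^{3r})$. As
$m\ge K$, either alternative of Lemma~\ref{lem:main} gives $3r\ge K/512-1$.

For the depth, let $m$ be the least power of two with $m\ge32(3c+2)$. Then
$\Delta=O(\log c)$. Circuits of depth $d$ and size $O(N^c)$ have
$\sigma=O(n^{3c})$ and $\lambda=O(n^{3cd})$. This excludes the first
alternative, so $3cd\ge K/512-1$. Since $K\ge k/(3\Delta)-2$, we obtain $d\ge
k/(4608\,c\Delta)-1$.
\end{proof}

\subsection{The Remaining Restrictions}

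The other lower bounds follow from known results. Part (i) below is due to
Rossman (2018), in the form given by Rossman (2024, Theorem~1.1). Part (ii) is
the bound of Li, Razborov and Rossman (2017), applied to cubic expanders.

\begin{proposition}\label{prop:known}
(i) Bounded-depth formulas that receive the matrices of permutations
$\pi_1,\dots,\pi_k$ of $[n]$ and decide whether $\pi_k(\cdots\pi_1(1)\cdots)=1$
have size $n^{\Omega(\log k)}$.

(ii) For every large even $s$ there is a cubic graph $H$ on $[s]$ such that
bounded-depth circuits need size $n^{\Omega(s)}$ to decide whether a graph on
$[s]\times[n]$ contains a copy of $H$ with each vertex $i$ placed in
$\{i\}\times[n]$.
\end{proposition}

\begin{theorem}\label{thm:rest}
We have $\rank_{\mathrm{PUBS}}(k)=\Omega(\log k)$,
$\dep_{\mathrm{PUBS}}(k,c)=\Omega((\log k)/c)$ and
$\rank_{\mathrm{UBS}}(k)=\Omega(k)$. For every $c$, we have
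$\dep_{\mathrm{UBS}}(k,c)=\infty$ for all large $k$.
\end{theorem}

\begin{proof}
Both constructions use binary variables, unary actions and only the value $1$ in
preconditions. So they satisfy U, B and S. In both, every bit of the encoding is
a constant or a literal of the source problem.

Given permutations, take variables $y_{i,a}$ for $0\le i\le k$ and $a\in[n]$.
For $i<k$, a single action sets $y_{i,a}=1$, and it requires
$y_{i+1,\pi_{i+1}(a)}=1$. Initially only $y_{k,1}$ is $1$, and the goal is
$y_{0,1}=1$. This instance satisfies P and has size $O(n)$. It has a plan of
length at most $k$ exactly when $\pi_k(\cdots\pi_1(1)\cdots)=1$. A sentence of
rank $r$ thus gives formulas of size $O(n^r)$ for that problem, and circuits of
depth $d$ and size $O(N^c)$ give formulas of size $O(n^{cd})$. Now apply
Proposition~\ref{prop:known}(i).

Next let $s$ be the largest even number with $5s/2\le k$, and take $H$ from
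Proposition~\ref{prop:known}(ii). Given a graph on $[s]\times[n]$, take a
variable for each vertex, which is initially $0$ and is set to $1$ by an action
without preconditions. Take a variable for each pair of vertices, which is
initially $1$ exactly if the pair is an edge and is never changed. For each edge
$ij$ of $H$, take a variable with initial value $0$ and goal value $1$. For all
$a,b\in[n]$, an action sets it to $1$ and requires that the variables of
$(i,a)$, of $(j,b)$ and of this pair are $1$. A plan needs an action for each of
the $3s/2$ edges of $H$ and a vertex action for each $i\in[s]$. So there is a
plan of length at most $5s/2$ exactly when the graph contains a copy of $H$ as
specified. The size is $O(n^2)$. After padding, Proposition~\ref{prop:known}(ii)
gives both remaining claims.
\end{proof}

\section{Membership Results}

Under restriction P, a flaw in a partial plan names the action that must repair
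it. This idea underlies the fixed-parameter algorithm of B\"ackstr\"om et al.\
(2012). We restate it so that each action is computed from at most two others.

Let an encoding of a post-unique instance be given. We extend any sequence
$a_1,\dots,a_\ell$ of actions by two \emph{sentinels}: $a_0$ with effect $I$,
and $a_{\ell+1}$ with precondition $G$. A pair $(a,a')$ \emph{conflicts on} a
variable $v$ if $\eff(a)[v]$ and $\pre(a')[v]$ are defined and differ. An action
that sets $v$ to $\pre(a')[v]$ \emph{repairs} this conflict. Let $\Need(a,a')$
be the set of actions that repair some conflict of $(a,a')$. The sequence is a
plan if and only if, for all $0\le i<j\le\ell+1$,
\begin{equation}\label{eq:valid}
\text{every conflict of $(a_i,a_j)$ has a repair, and }
\Need(a_i,a_j)\subseteq\{a_p\mid i<p<j\}.
\end{equation}
This is a form of the truth criterion of Chapman (1987). In a plan, each
conflict is repaired between positions $i$ and $j$, and by P only one action can
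do so. If instead a precondition of $a_j$ fails, then the last $a_i$ before it
to write that variable has a conflict with $a_j$ that is not repaired in
between.

A \emph{scheme} of length $\ell$ consists of an \emph{evaluation order} on the
positions $1,\dots,\ell$ and one \emph{instruction} for each position $p$. An
instruction has one of two forms, of which the second is used only under U:
\begin{enumerate}
\item $a_p$ is the $r$th smallest element of $\Need(a_i,a_j)$, where
$r\le\ell$ and $i<j$.
\item $a_p$ is the action that sets the variable written by $a_i$ to its initial
value, where $i\in[\ell]$.
\end{enumerate}
Each of $i$ and $j$ must index a sentinel or precede $p$ in the evaluation
order. Those of the latter kind are the \emph{arguments} of $p$. An instruction
that names no element yields the least element of the universe. A scheme thus
determines values $a_1,\dots,a_\ell$, and it \emph{succeeds} if they are actions
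and form a plan. The number of schemes of length at most $k$ depends only on
$k$.

\begin{lemma}\label{lem:scheme}
A post-unique instance has a plan of length at most $k$ if and only if some
scheme of length at most $k$ succeeds. If the instance also satisfies U, then
schemes with at most one argument per position suffice.
\end{lemma}

\begin{proof}
Only the forward direction needs proof. Let $a_1,\dots,a_\ell$ be a shortest
plan, and suppose that the positions in a set $M\subsetneq[\ell]$ have received
instructions that yield the right values. The subsequence on $M$ is not a plan.
So in it a precondition of some $a_j$, with $j\in M\cup\{\ell+1\}$, fails on a
variable $v$. Let $i\in M\cup\{0\}$ be the last position before $j$ that writes
$v$ in the subsequence. In the whole plan, the last position $p$ before $j$ that
writes $v$ gives it the required value. Hence $i<p<j$, $p\notin M$ and
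$a_p\in\Need(a_i,a_j)$. This set has at most $\ell$ elements by
\eqref{eq:valid}. We can thus give $p$ an instruction of the first form and add
it to $M$.

Now assume U. If $\pre(a_j)[v]\ne I[v]$, then $a_p\in\Need(a_0,a_j)$, and we use
this set instead. Otherwise $i\ne0$ and the second form applies.
\end{proof}

By \eqref{eq:valid}, the success of a scheme is a Boolean combination of the
following \emph{local tests}, where $r\le k+1$:
\begin{quote}
``$a_p$ is an action'', \quad ``every conflict of $(a_i,a_j)$ has a repair'',\\
``$|\Need(a_i,a_j)|\ge r$'', \quad ``$a_p$ is the $r$th smallest element of
$\Need(a_i,a_j)$''.
\end{quote}
Each of them involves at most three positions. Apart from counting up to $k+1$,
the local tests and the instructions are fixed first-order properties of their
arguments.

\subsection{Model Checking}

Dymond and Tompa (1985) study the following game on a directed acyclic graph. At
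the start, a given node is pebbled and \emph{challenged}. In each round the
Pebbler pebbles some new nodes. The Challenger then either keeps the challenge
where it is or moves it to one of these nodes. The Pebbler wins once all
in-neighbours of the challenged node are pebbled. They prove the following.

\begin{proposition}\label{prop:dt}
On a directed acyclic graph with at most $k$ nodes and in-degree at most two,
the Pebbler can win from any starting node with $O(k/\log k)$ pebbles.
\end{proposition}

\begin{theorem}\label{thm:rank}
We have $\rank_{\mathrm{P}}(k)=O(k/\log k)$ and $\rank_{\mathrm{PU}}(k)=O(\log
k)$. The only numerical predicate needed is $<$.
\end{theorem}

\begin{proof}
To say that an interval contains at least $r$ elements of a definable set,
quantify a splitting point and ask for $\lceil r/2\rceil$ elements up to it and
$\lfloor r/2\rfloor$ after it. Hence the instructions and the local tests have
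rank $O(\log k)$.

Fix a scheme and a position $p$. We construct a formula that defines $a_p$. Draw
an arc to each position from each of its arguments, and fix a strategy from
Proposition~\ref{prop:dt} that starts at $p$. Consider a stage of play under
this strategy, with pebbled set $M$ and challenged position $q$. We give it a
formula with free variables $z_i$, $i\in M$. If the Pebbler has won, the formula
says that $z_q$ is the result of the instruction of $q$ on the variables of its
arguments. Otherwise let $M'$ be the set pebbled next. The formula quantifies
$z_i$, $i\in M'$, existentially, and asserts the formulas of all the stages that
the Challenger can choose.

By induction from the end of the game, the formula of a stage is true if
$z_i=a_i$ for all $i\in M$. We claim that it is false if $q$ is the first
position of $M$, in the evaluation order, whose variable has a wrong value. At a
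final stage the arguments of $q$ have the right values, so the check fails. At
any other stage, whatever values the new variables get, the first wrong position
of $M\cup M'$ lies in $M'\cup\{q\}$. The Challenger can choose it, and the
corresponding conjunct is false by induction. This proves the claim. The formula
of the initial stage therefore defines $a_p$, and its rank is $O(k/\log
k)+O(\log k)$.

A local test on the values of the scheme is expressed by quantifying at most
three elements and asserting their defining formulas together with the test.
Boolean combinations do not increase the rank. So we can express that the scheme
succeeds, and by Lemma~\ref{lem:scheme} the disjunction over all schemes of
length at most $k$ decides $(\{\mathrm{P}\},k)$.

Under U the in-degree is at most one, so the ancestors of $p$ form a path. The
Pebbler wins on it by binary search with $O(\log k)$ pebbles.
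\end{proof}

\subsection{Parallel Planning}

\begin{theorem}\label{thm:depth}
There is an absolute constant $c_0$ such that, for all $c\ge c_0$, we have
$\dep_{\mathrm{P}}(k,c)=O(1+k/c)$ and $\dep_{\mathrm{PU}}(k,c)=O(\log k)$.
\end{theorem}

\begin{proof}
We count by colour coding (Alon, Yuster and Zwick 1995), as Bannach, Stockhusen
and Tantau (2015) do. For each $r\le k+1$ there are $O(\log N)$ maps $[N]\to[r]$
such that every $r$-element set is mapped onto $[r]$ by one of them. A set has
at least $r$ elements exactly when it receives all $r$ colours under one of
these maps, and this can be tested in depth three. We can thus evaluate all
instructions and local tests on all tuples of elements in depth $O(1)$ and size
$O(N^{c_0})$, where the depth and $c_0\ge3$ are absolute constants.

Fix a scheme. We compute a wire for each statement $a_p=z$. Split the evaluation
order into consecutive groups of at most $b=\lfloor c/3\rfloor$ positions. A
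group has at most $2b$ arguments in earlier groups. For every assignment of
elements to the group and to these arguments, one AND gate checks the wires of
the arguments and the instructions of the group. Only the true assignment
passes. The wire for $a_p=z$ is the OR of the gates whose assignment gives $p$
the value $z$. Each group costs depth two and size $O(N^{3b})$, so the total
depth is $O(1+k/c)$.

Under U, each $a_p$ is obtained by composing at most $k$ maps $[N]\to[N]$, the
first of which is constant. Two tabulated maps can be composed in depth two and
size $O(N^3)$. A balanced tree of compositions has depth $O(\log k)$.

In both cases, constant further depth and size $O(N^3)$ suffice to look up the
local tests at the computed values, to combine them in disjunctive normal form,
and to take the OR over all schemes.
\end{proof}

\section{Summary of Results}

Table~\ref{tab:sum} covers all sixteen sets of restrictions. The first row
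follows from Theorems~\ref{thm:rest}, \ref{thm:rank} and~\ref{thm:depth}, and
the second from Theorems~\ref{thm:pbs}, \ref{thm:rank} and~\ref{thm:depth}. In
the last two rows, the lower bounds come from Theorem~\ref{thm:rest}. The upper
bound on the rank there is $k+2$, from the sentence of B\"ackstr\"om et al.\
(2012, proof of Theorem~3). A disjunction over the lengths $0,\dots,k$ can
replace their dummy action.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|l|}
\hline
$R$ contains & parameterized class & $\rank_R(k)$ & $\dep_R(k,c)$\\
\hline
P and U & in \textbf{FPT} & $\Theta(\log k)$ & $\Theta(\log k)$\\
P but not U & in \textbf{FPT} & $\Theta(k/\log k)$ & $\Theta(k)$\\
U but not P & \textbf{W}[1]-complete & $\Theta(k)$ & $\infty$ for large $k$\\
neither P nor U & \textbf{W}[2]-complete & $\Theta(k)$ & $\infty$ for large $k$\\
\hline
\end{tabular}
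\caption{Rank and depth of \textsc{Bounded \sas\ Planning}. The second column is
from B\"ackstr\"om et al.\ (2012). In the last column $c\ge c_0$ is fixed, and
the hidden constants may depend on it.}
\label{tab:sum}
\end{table}

The fixed-parameter tractable part of the classification splits in two, with an
exponential gap in depth between the halves. The split differs from the
classical one. For instance, the bounded problems for PUB and PBS are both
NP-hard but lie on opposite sides, while PUB lies on the same side as the
polynomial case PUBS. Restrictions B and S have no influence on the growth of
either measure. The table also separates the post-unique cases from all others
without assuming $\mathbf{FPT}\ne\mathbf{W}[1]$.

\section{Discussion}

Our lower bounds concern a fixed plan length and growing instances. They do not
bound sequential running time, and they do not cover circuits with stronger
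gates or with a depth that grows with $N$. Within this model one gap remains,
the factor $\log c$ between Theorems~\ref{thm:pbs} and~\ref{thm:depth}. Up to
that factor, the best use of $N^c$ gates is to guess $\Theta(c)$ actions at a
time.

B\"ackstr\"om et al.\ (2012) point out that many planning domains have a
constant bound on the number of preconditions per action. Our hard instances
have no such bound, and this cannot be avoided. With such a bound, the action
$a_p$ in the proof of Lemma~\ref{lem:scheme} can be named as the action that
achieves the $r$th precondition of $a_j$, unless $a_j$ is the goal sentinel. In
either case the instruction has at most one argument, so the proofs in Section~5
give rank and depth $O(\log k)$. The linear depth comes from actions that are
needed only because two other actions interfere with each other. It would be
interesting to know how deeply such interference is nested in application
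domains.

\end{document}
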